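# Near-Optimal PAC Elicitation of Copeland Rankings through Score Margins and Cyclic Triples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of ranking $K$ options from noisy pairwise comparisons so that every option is fewer than $\rho$ positions from its place in the $\epsilon$-insensitive Copeland order. The sample complexity bound of Busa-Fekete, Szörényi, and Hüllermeier (2014) for this problem gains at most a factor of two from the tolerance $\rho$. We give an algorithm whose bound is never of larger order and can be smaller by a factor of $\rho^2$, up to logarithms. It depends on two quantities per option: a score margin and a number of cyclic triples. We also prove two lower bounds. Up to logarithmic factors independent of the confidence level, the algorithm is minimax optimal in terms of these two quantities. On every nearly transitive instance, it is optimal up to such factors and a constant rescaling of $\rho$.

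## Introduction

Pairwise preferences collected from people or contests are noisy, and their majority relation often contains cycles. Copeland's rule still yields a ranking in this situation, by counting the opponents each option beats. An approximation of this ranking is usually sufficient, so it is natural to ask how many comparisons an approximation saves.

Busa-Fekete, Szörényi, and Hüllermeier (2014), henceforth BSH, formalized this question as *PAC rank elicitation*. Their main result (Theorem 10) bounds the expected sample complexity of their algorithm RankEl by $O(R_1\log(R_1/\delta))$, where $R_1$ is a sum of inverse squared gaps. As we shall see, $R_1$ is at least half the corresponding sum over *all* pairs, however large the tolerance is.

In this paper, we prove a bound that does profit from the tolerance (Theorem 7). To illustrate it, suppose that all winning probabilities are $1/2\pm\Delta$ with $\Delta>\epsilon$. Suppose also that each option has fewer than $\rho$ rivals at score distance less than $m$, and lies in at most $c$ cyclic triples. Up to logarithms, our bound is then

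$$\frac{K}{\Delta^2}\left(\frac Km\ln\frac1\delta+\min\Big\{K,\ \frac{c}{m^2}\ln\frac1\delta\Big\}\right),$$

and we show that both terms are necessary (Theorem 13). For arbitrary gaps and few cycles, we obtain a lower bound for each individual instance (Theorem 11). The algorithm knows none of these quantities and is correct on every instance.

We first fix the setting, then describe the algorithm and its sampling strategies, and finally analyze its complexity. Complete proofs are given in the supplementary material.

## Related work

Noisy sorting needs only a near-linear number of comparisons when the gaps are constant (Feige et al. 1994; Ren, Liu, and Shroff 2019). These algorithms take transitivity as a promise, whereas a rank elicitation algorithm has to be correct without it. For the latter task, the bound of BSH is the best finite-confidence result we know of; see Bengs et al. (2021) for a survey. The general method of Degenne and Koolen (2019) for problems with several correct answers is optimal as $\delta\to0$ on a fixed instance. That result does not determine the dependence on $K$ at a given $\delta$. In particular, the second term displayed above disappears from the leading order in this limit.

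More is known about Copeland *winners*. Zoghi et al. (2015) estimate scores by deciding duels against uniformly random opponents, and they also observe that some hard pairs can be left undecided. We use both ideas. Uniform opponents, however, lead to order $K^3/m^2$ duels for a ranking, even on a transitive instance. Komiyama, Honda, and Nakagawa (2016) and Bengs, Haddenhorst, and Hüllermeier (2024) derive lower bounds by reversing sets of pairs, and our Lemma 10 follows this approach. Heckel et al. (2018) treat approximate top-$k$ selection for Borda scores, with bounds that match after rescaling the tolerance, as in our Theorem 11.

Several other tools are borrowed. Sampling pairs at a rate that decays with their distance in a current ranking comes from work on feedback arc sets (Ailon 2012; Ailon, Begleiter, and Ezra 2014). Guessing at low confidence and then verifying follows Karnin (2016), and the parallel simulation is that of Chen and Li (2015). Lemma 12 is a finite-population form of a lower bound of Lee and Valiant (2021), for which we include a direct proof. Counting cyclic triples to measure inconsistency goes back to Kendall and Babington Smith (1940). Our contribution is to show that these triples, together with the margins, govern the cost of rank elicitation.

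## Problem setting and terminology

### PAC rank elicitation setup

We identify the options with $[K]$, where $K\ge2$. Comparing $i$ with $j$ produces an independent outcome in $\{0,1/2,1\}$ with unknown mean $y_{i,j}=1-y_{j,i}$. Let $\mathbf Y=[y_{i,j}]$ and $\Delta_{i,j}=|y_{i,j}-1/2|$. For $\epsilon\in(0,1/2]$, put

$$\underline d_i=\#\{j\ne i:y_{i,j}>1/2+\epsilon\},\qquad \overline d_i=\#\{j\ne i:y_{i,j}\ge1/2-\epsilon\},\qquad I_i=[\underline d_i,\overline d_i].$$

The target is the $\epsilon$-insensitive Copeland order, in which $i\prec j$ if and only if $\overline d_i<\underline d_j$.

A ranking $\tau$ assigns rank $\tau_i$ to option $i$, with rank 1 being the best. Given an integer $1\le\rho\le K-1$, we call $\tau$ *correct* if some linear extension $\tau'$ of $\prec$ satisfies $\max_i|\tau_i-\tau'_i|<\rho$. This is the maximum rank difference criterion of BSH. For $\delta\in(0,1/2]$, an algorithm is *$(\rho,\delta)$-PAC* if, on every instance, it stops almost surely and returns a correct ranking with probability at least $1-\delta$. We write $N$ for its number of comparisons. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

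The *weight* of a pair is $w_{i,j}=(\Delta_{i,j}+\epsilon)^{-2}$. Let $w_{i,(1)}\ge\dots\ge w_{i,(K-1)}$ be the weights in row $i$, and define

$$T_i(m)=\sum_{k=m}^{K-1}w_{i,(k)},\qquad H=\sum_iT_i(1),\qquad L=\ln\frac K\delta,\qquad \kappa=\ln\Big(K\ln\big(3\max_{i\ne j}w_{i,j}\big)\Big).$$

Thus $T_i(m)$ is the weight of row $i$ without its $m-1$ hardest pairs. Empty sums are zero.

### Margins and cyclic triples

An arc $i\to j$, read "$i$ beats $j$", is *admissible* if $y_{i,j}\ge1/2-\epsilon$. A tournament is admissible if all its arcs are. When all $\Delta_{i,j}>\epsilon$, only the majority tournament is admissible. For any tournament $A$, we use the following notation:

- $d_i$ is the score (out-degree) of $i$.
- $c_i$ is the number of directed triangles containing $i$.
- The *margin* $\gamma_i$ is the $\rho$-th smallest of the numbers $|d_j-d_i|$, $j\neq i$.
- $m_i=1+\lfloor\gamma_i/500\rfloor$.

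Our complexity measure is

$$\Psi=\max_{A\text{ admissible}}\ \sum_{i=1}^K\min\left\{\Big(\kappa+\frac L{m_i}\Big)T_i(m_i),\ \ \kappa L\ln K\Big(\frac{T_i(m_i)}{m_i}+\frac{c_i\,w_{i,(m_i)}}{m_i^2}\Big)\right\}.\tag{1}$$

The following lemma shows that scores can crowd around an option only if it lies in many cyclic triples.

**Lemma 1.** *Fix an option $i$ of a tournament and let $D_j=d_j-d_i$.*

*(a) If $Q$ is a set of $n$ options that beat $i$, then $\sum_{j\in Q}D_j\ge n^2/2-c_i$.*

*(b) For $R\ge0$, at most $2R+\sqrt{2c_i}$ options $j$ beat $i$ and have $D_j\le R$.*

*The same holds for options beaten by $i$, with $-D_j$ in place of $D_j$. In particular,*

$$\#\{j\ne i:|D_j|\le R\}\le4R+2\sqrt{2c_i}\qquad\text{and}\qquad\rho\le4\gamma_i+2\sqrt{2c_i}.\tag{2}$$

## A multiscale rank elicitation algorithm

Algorithm 1 refines score estimates $x_i$ at decreasing scales $r$. The ranking from one round serves to predict the duels in the next. An option *retires* once it has few close rivals, and its estimate is then frozen. Sorting is always in decreasing order, with ties broken by index.

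**Algorithm 1** Refine$(\rho,\delta,\epsilon)$

1. Declare all options active and set all $x_i=0$.
2. For $r=2^{\lceil\log_2K\rceil-1},\dots,2,1$:
   - Let $\pi$ be the ranking that sorts the current $x_i$.
   - For each active $i$, set $x_i=\text{Estimate}(i,r,\pi)$ and $r_i=r$.
   - Simultaneously retire all active $i$ for which fewer than $\rho$ other active options $j$ satisfy $|x_j-x_i|\le3r$.
3. Return the ranking that sorts the $x_i$.

A run of Refine may, with small probability, be slow or never stop. Our final algorithm, **RefineRank**, therefore interleaves independent copies $k=1,2,\dots$ of Refine$(\rho,\delta/2^k,\epsilon)$. At step $n=1,2,\dots$, each copy $k$ with $k^2\mid n$ may draw one comparison. The first ranking returned by any copy is the output.

## Sampling strategies

In this section we consider a single run of Refine. Let $\eta=\delta/(100K^3)$ and $\lambda=600\ln(1/\eta)=\Theta(L)$.

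### Deciding a single pair

Think of each unordered pair as having an infinite *stream* of outcomes. Outcomes are stored, so reading one again costs nothing. Let $\bar y^k_{i,j}$ be the mean of the first $2^k$ outcomes, $k\ge1$, and put

$$b(k,u)=\sqrt{\frac{u+2\ln(k+1)}{2^{k+1}}},\qquad u_0=\ln(100K^2),\qquad u_r=u_0+\frac\lambda r\quad(r\ge1).$$

At the first $k$ with $b(k,u_0)\le|\bar y^k_{i,j}-1/2|+\epsilon/2$, we *orient* the pair in favor of its empirical winner, say $i\to j$. This arc is *confirmed at scale $r$* at the first $k$ from then on with

$$\bar y^k_{i,j}-b(k,u_r)\ge1/2-\epsilon.$$

Its *price* $t_{i,j}(r)$ is the corresponding $2^k$, or $\infty$ if there is no such $k$. To *probe* the pair with budget $B$ means to read its stream from the beginning until confirmation, but for at most $B$ outcomes.

The streams thus determine a tournament $A$, which does not depend on the scale and is mostly never read. In the analysis of Refine, $d_i,c_i,\gamma_i,m_i$ refer to this tournament.

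**Lemma 2.** *(a) With probability at least $1-K^2\eta$, for every option $i$ and scale $r$, at most $r/8$ inadmissible arcs at $i$ have finite price.*

*(b) With probability at least $0.99$, $A$ is admissible and $t_{i,j}(r)=O((\kappa+L/r)\,w_{i,j})$ for all pairs and scales.*

### Estimating a score

The procedure first chooses a budget that suffices for almost all pairs in the row. It then corrects the score predicted by $\pi$ through importance sampling, and raises the sampling rate until the estimated variance is small. Below, $j$ ranges over $[K]\setminus\{i\}$ and

$$a_j=\mathbb I\{i\to j\text{ in }A\},\qquad q_j=\mathbb I\{\pi_i<\pi_j\},\qquad \ell_j=|\pi_i-\pi_j|,\qquad t_j=t_{i,j}(r).$$

**Procedure 2** Estimate$(i,r,\pi)$

1. Put each $j$ into a set $S$ independently with probability $p=\min\{1,\lambda/r\}$. Probe the pairs $\{i,j\}$, $j\in S$, with budgets $B=2,4,8,\dots$ until at most $pr/16$ of them are unconfirmed. Keep this $B$.
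2. Draw independent uniform variables $U_j\in[0,1]$. For $\theta=1,2,4,\dots$:
   - Set $p_j=\min\{1,\ \lambda/r+\lambda\theta/\ell_j\}$ and $S_\theta=\{j:U_j\le p_j\}$.
   - For $j\in S_\theta$, probe $\{i,j\}$ with budget $B$. This reveals $\xi_j=(a_j-q_j)\,\mathbb I\{t_j\le B\}$.
   - If $\widehat V:=\sum_{j\in S_\theta}|\xi_j|(1-p_j)/p_j^2\le2r^2/\lambda$, return $\sum_jq_j+\sum_{j\in S_\theta}\xi_j/p_j$.

We call $j$ an *upset* if $a_j\ne q_j$. The cost of a call depends on the total length of the upsets, $\Lambda=\sum_{j:a_j\ne q_j}\ell_j$.

**Lemma 3.** *Condition on the streams and on everything preceding a call. Let $h=\lceil r/32\rceil$, and let $t_{(h)}$ be the $h$-th largest $t_j$. There is an event of probability at least $1-4K\eta$, on which we say that the call succeeds, with the following properties.*

*(a) If a successful call returns $x$, then $|x-d_i|\le r/4$ and at most $r/8$ of the $t_j$ are infinite. If $r=1$, then $x=d_i$.*

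*(b) A successful call reads at most the first $\min\{t_j,t_{(h)}\}$ outcomes of the pair $\{i,j\}$.*

*(c) The number $Z$ of distinct outcomes read satisfies*

$$\mathbb E[Z\,\mathbb I\{\text{success}\}]=O\Big(\frac Lr\sum_j\min\{t_j,t_{(h)}\}+L\Big(1+\frac\Lambda{r^2}\Big)t_{(h)}\ln K\Big).$$

## Complexity analysis

### Expected sample complexity of RefineRank

**Step 1:** We first show that options retire neither too late nor too early.

**Lemma 4.** *Suppose that all calls made so far have succeeded.*

*(a) Estimate$(i,r,\pi)$ is called only if $\gamma_i\le7r$.*

*(b) At the end of any round, if $j$ is retired and $|x_j-x_i|\le r_j$, then at most $\rho$ options $k$, including $i$, satisfy $|x_k-x_i|\le r_j$.*

*(c) If the event of Lemma 2(a) holds and Refine stops, its output is correct.*

**Step 2:** The next lemma is the core of the analysis. It bounds the upset length of an option by its own cyclic triples, even though $\pi$ mixes estimates of very different accuracy.

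**Lemma 5.** *If all earlier calls have succeeded, then $\Lambda=O(r^2+c_i)$ in the call Estimate$(i,r,\pi)$.*

**Step 3:** Summing over options and scales gives a guarantee for a single run.

**Lemma 6.** *Refine returns an incorrect ranking with probability at most $\delta$. With probability at least $0.9$, it stops after $O(\Psi)$ comparisons.*

**Step 4:** Interleaving the copies yields our main result.

**Theorem 7.** *RefineRank is $(\rho,\delta)$-PAC. On every instance,*

$$\mathbb E[N]=O(\Psi),$$

*where $\Psi$ is given by (1). Moreover, there is an absolute constant $C$ such that $\mathbb P(N>Ck^3\Psi)\le10^{-k}$ for all integers $k\ge1$.*

*Proof.* Copy $k$ errs with probability at most $\delta/2^k$, so the total error probability is at most $\delta$. Replacing $\delta$ by $\delta/2^k$ multiplies $\Psi$ by at most $2k$. By Lemma 6 and independence, with probability at least $1-10^{-k}$ one of the first $k$ copies needs only $O(k\Psi)$ comparisons. That copy stops by step $O(k^3\Psi)$. The first $n$ steps use at most $n\sum_kk^{-2}<2n$ comparisons. This proves the tail bound, and summing it gives the expectation. $\square$

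**Remark 8.** The bound of Theorem 7 is never of larger order than that of BSH. Their $R_1$ sums the $K^2-r_1$ largest weights. The definition of $r_1$ requires, in particular, that a single ranking be correct for all matrices that differ from $\mathbf Y$ in at most $r_1/2$ entries. Changing $2(K-1)$ entries makes the last option of any ranking the unique best one, so $r_1\le4K-6$. Since $K^2-4K+6\ge(K^2-K)/2$ for every integer $K$, we get $R_1\ge H/2$. Consequently,

$$\Psi\le(\kappa+L)H=O\big(R_1\log(R_1/\delta)\big).$$

The difference can be large. For $y_{i,j}=1/2+(j-i)/(4K)$ and $\epsilon=1/(8K)$, we have $R_1=\Theta(K^3)$. Here $c_i=0$, $m_i=\Theta(\rho)$ and $T_i(m)=O(K^2/m)$, so $\Psi=O(K^3\rho^{-2}L\ln^2K)$. When $\rho$ is proportional to $K$, a cubic bound becomes nearly linear.

**Remark 9.** BSH leave open the analysis for the criterion of fewer than $\rho$ discordant pairs, where $\rho\le\binom K2$. Our method gives an upper bound here as well. Keep all options active, and stop early once fewer than $\rho$ pairs satisfy $|x_i-x_j|\le r$. By the proof of Lemma 4(c), only such pairs can be discordant, and none is when $r=1$. Let $\gamma$ be the $\rho$-th smallest score difference over all pairs. Scale $r$ is reached only if $\gamma\le3r$. The proof of Lemma 5 applies with every option treated as far and the terms involving $\rho$ omitted. Hence Theorem 7 holds for this variant with $\gamma$ in place of each $\gamma_i$. We do not claim optimality for this criterion.

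### Optimality on nearly transitive instances

For the lower bounds, we assume that outcomes are binary, $\epsilon<1/4$ and $\delta\le1/10$. Let $N_{i,j}$ be the number of comparisons of the pair $\{i,j\}$.

**Lemma 10.** *Suppose that an option $i$ and an integer $M\geq1$ satisfy*

$$\#\{j:\underline d_j>\overline d_i\}-\#\{j\ne i:\overline d_j\ge\underline d_i+M\}\ge2\rho-1.\tag{3}$$

*Then, for every $(\rho,\delta)$-PAC algorithm, all but at most $M-1$ of the options $j$ with $y_{i,j}<1/2-\epsilon$ satisfy $\mathbb E[N_{i,j}]\ge\frac{w_{i,j}}{22M}\ln\frac1{2.4\delta}$.*

Call $\mathbf Y$ *$\rho$-consistent* if $c_i\le\rho^2/32$ for every option of every admissible tournament. This includes all instances with an acyclic majority relation and all $\Delta_{i,j}>\epsilon$, however the gaps are arranged.

**Theorem 11.** *On every $\rho$-consistent instance, RefineRank satisfies*

$$\mathbb E[N]=O\Big(\frac{\kappa L\ln K}{\rho}\sum_iT_i(\lceil\rho/8000\rceil)\Big),$$

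*and every $(\rho,\delta)$-PAC algorithm satisfies*

$$\mathbb E[N]=\Omega\Big(\frac{\ln(1/\delta)}\rho\sum_iT_i(21\rho)\Big).$$

Thus there is an absolute constant $a$ such that, on each of these instances, RefineRank with tolerance $a\rho<K$ costs at most $O(\kappa\ln^2K)$ times as much as any algorithm with tolerance $\rho$. For equal gaps, or for the example in Remark 8, no rescaling is needed when $\rho\le K/50$.

### Minimax optimality

To show that the dependence on $c_i$ is necessary, we use an information bound for hidden bits. Suppose that a query to a bit $\beta_e$ returns it with probability $1/2+\Delta$ and its complement otherwise, where $\Delta\le1/4$. Under $P$, the bits are independent with mean $p>0$. Under $P'$, the means of the bits in a set $R$ are changed to $p'\in[p,1/2]$.

**Lemma 12.** *Consider an adaptive procedure with a bounded number of queries, of which $N_R$ go to $R$. The laws of its transcript satisfy*

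$$\mathrm{KL}(P\|P')\le470\,\Delta^2\,\frac{(p'-p)^2}{p}\,\mathbb E_P[N_R].$$

For $\epsilon<\Delta\le1/4$, let $\mathcal Y(m,c,\Delta)$ be the class of instances with all $\Delta_{i,j}=\Delta$, all $\gamma_i\ge m$ and all $c_i\le c$.

**Theorem 13.** *Let $m\ge1$ be an integer, $9m\le\rho\le K/16$ and $12\rho^2\le c\le K^2$. Put*

$$\Phi=\frac K{\Delta^2}\left(\frac Km\ln\frac1\delta+\min\Big\{\frac K{\ln K},\ \frac c{m^2}\ln\frac1\delta\Big\}\right).$$

*Every $(\rho,\delta)$-PAC algorithm has $\mathbb E[N]=\Omega(\Phi)$ on some instance in $\mathcal Y(m,c,\Delta)$. RefineRank has $\mathbb E[N]=O(\Phi\,\kappa\ln^2K)$ on all of them.*

The range $c\le\rho^2/32$ is covered by Theorem 11. Taking $m=1$ shows that a large tolerance alone cannot remove the quadratic cost, so some dependence on the margins is unavoidable.

## Conclusion and future work

We improved the sample complexity bound for PAC elicitation of the Copeland order, added a tail bound, and showed that score margins and cyclic triples determine the minimax cost up to logarithmic factors.

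Several questions remain. First, we have not optimized the constants or the factor $\kappa\ln^2K$. Second, instance-wise optimality is established only for $\rho$-consistent instances. When many pairs have $\Delta_{i,j}\le\epsilon$, the maximum in (1) may be pessimistic. Third, the optimal complexity for the number of discordant pairs is not determined here.

## Supplementary material

We use the following standard inequalities. Let $X$ be a sum of independent $[0,1]$-valued variables. Chernoff's bounds give $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$ if $\mathbb EX\ge\mu$, and $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$ if $\mathbb EX\le\mu$. For a sum of independent centered terms bounded by $b$, with total variance $V$, Bernstein's inequality bounds the probability of a deviation larger than $z$ by $2\exp(-z^2/(2V+2bz/3))$. The Bernoulli divergence satisfies $\mathrm{kl}(y,y')\le\frac{16}3(y-y')^2$ for $y'\in[1/4,3/4]$.

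### Proof of Lemma 1

The arcs inside $Q$ contribute $n(n-1)/2$ to $\sum_{j\in Q}d_j$, and the arcs from $Q$ to $i$ contribute $n$. There are $nd_i$ pairs $(j,k)$ with $j\in Q$ and $i\to k$. Each contributes one more win unless $k\to j$, in which case $\{i,k,j\}$ is a directed triangle. Hence

$$\sum_{j\in Q}d_j\ge n(n+1)/2+nd_i-c_i,$$

which gives (a). If all $D_j\le R$, then $n^2/2-c_i\le nR$, which gives (b). Reversing all arcs gives the symmetric statements. Adding the two counts gives the first part of (2), and $R=\gamma_i$ gives the second. $\square$

### Proof of Lemma 2

By Hoeffding's inequality, the probability that $\bar y^k_{i,j}-y_{i,j}>b(k,u)$ for some $k$ is at most $\sum_{k\ge1}e^{-u}(k+1)^{-2}\le e^{-u}$.

(a) At most one orientation of a pair is inadmissible, and confirming it at scale $r$ requires such a deviation with $u=u_r$. Different pairs are independent. With $n=\lfloor r/8\rfloor+1$, the probability that this happens for $n$ pairs at $i$ is at most $(Ke^{-u_r})^n\le e^{-\lambda/8}\le\eta$. There are at most $K^2$ choices of $(i,r)$.

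(b) With probability at least $1-K^2e^{-u_0}=0.99$, we have $|\bar y^k_{i,j}-y_{i,j}|\le b(k,u_0)$ for all pairs and all $k$. Assume this, let $i\to j$ be an arc of $A$, and write $g=\Delta_{i,j}+\epsilon$. The orientation rule gives $y_{i,j}\ge1/2-\epsilon/2$, so the arc is admissible. Considering $y_{i,j}\ge1/2$ and $y_{i,j}<1/2$ separately, we also get $y_{i,j}-(1/2-\epsilon)\ge g/3$.

Let $k$ be the first index with $b(k,u_r)\le g/6$. Then

$$|\bar y^k_{i,j}-1/2|+\epsilon/2\ge g/2-g/6\ge b(k,u_0),$$

so the pair has been oriented by then. Also $\bar y^k_{i,j}-b(k,u_r)\ge y_{i,j}-g/3\ge1/2-\epsilon$, so it has been confirmed. Finally, $k$ is the first index with $2^k\ge18w_{i,j}(u_r+2\ln(k+1))$, and therefore $2^k=O(w_{i,j}(u_r+\ln\ln(3w_{i,j})))$. $\square$

### Proof of Lemma 3

Note that $h\le r\le K-1$. Success means that none of the deviations listed below occurs.

*The budget.* Order the indices $j$ by decreasing price. Except with probability $e^{-\lambda/64}+e^{-\lambda/96}\le2\eta$, the set $S$ contains more than $pr/16$ of the first $\lfloor r/8\rfloor+1$ indices and at most $pr/16$ of the first $h-1$. This is certain if $p=1$, and follows from Chernoff's bounds otherwise.

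By the first property, if step 1 ends then $\#\{j:t_j>B\}\le r/8$. Consequently,

$$\Big|\sum_j(q_j+\xi_j)-d_i\Big|\le r/8.\tag{4}$$

By the second property, the budget never exceeds $t_{(h)}$, since finite prices are powers of two. This proves (b).

*The estimate.* Condition on $B$ and fix $\theta$. The candidate estimate has mean $\sum_j(q_j+\xi_j)$ and variance

$$V=\sum_j|\xi_j|(1-p_j)/p_j=\mathbb E\widehat V.$$

Only terms with $p_j<1$ are random, and these have $1/p_j\le r/\lambda$. Thus $\lambda^2\widehat V/r^2$ is a sum of independent $[0,1]$-valued variables. We obtain three facts.

- If $V>4r^2/\lambda$, the variance test passes with probability at most $e^{-\lambda/2}$.
- If $V\le r^2/\lambda$, it fails with probability at most $e^{-\lambda/3}$.
- If $V\le4r^2/\lambda$, the estimate deviates from its mean by more than $r/8$ with probability at most $2e^{-\lambda/520}$, by Bernstein's inequality.

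Once $\theta\ge K$, all $p_j=1$ and the test passes. So at most $K$ values of $\theta$ matter, and the total failure probability is at most $(2+3K)\eta\le4K\eta$. The first and third facts, together with (4), prove the error bound in (a). For $r=1$, all $p_j=1$ and no price exceeds $B$, so the estimate is exact.

*The cost.* We have $V\le\Lambda/(\lambda\theta)$. By the second fact, a successful call does not go beyond the least power of two $\theta^*\ge\max\{1,\Lambda/r^2\}$. The sets $S_\theta$ are nested, so on success

$$Z\le\sum_{j\in S\cup S_{\theta^*}}\min\{t_j,t_{(h)}\}.$$

The value $\theta^*$ is fixed by the conditioning in the lemma, so index $j$ appears with probability at most $2\lambda/r+\lambda\theta^*/\ell_j$. Since $\sum_j1/\ell_j\le2(1+\ln K)$, (c) follows. $\square$

### Proof of Lemma 4

(a) In the first round, $\gamma_i<K\le2r$. Otherwise $i$ stayed active at scale $2r$, so $\rho$ other estimates were within $6r$ of its own. Each estimate had error at most $r/2$, which gives $\gamma_i\le7r$.

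(b) Among the retired options $j$ with $|x_j-x_i|\le r_j$, it suffices to treat one with the largest scale $R=r_j$. Let $|x_k-x_i|\le R$. If $r_k>R$, then $k$ is retired and contradicts the choice of $j$. So $k$ was active in the round of scale $R$. Its estimate in that round was within $R/2$ of $x_k$, and hence within $5R/2$ of $x_j$. Since $j$ retired in that round, fewer than $\rho$ options other than $j$ have this property.

(c) Each option $i$ has at most $r_i/8$ arcs of infinite price at scale $r_i$, and at most $r_i/8$ inadmissible arcs of finite price. So at most $r_i/4$ arcs at $i$ are inadmissible, and the point $z_i\in I_i$ nearest to $d_i$ satisfies $|z_i-d_i|\le r_i/4$. It follows that $|x_i-z_i|\le r_i/2$, and that $x_i=z_i$ if $r_i=1$. The ranking $\tau'$ that sorts the $z_i$ is a linear extension of $\prec$.

If the output $\tau$ and $\tau'$ order $i$ and $k$ differently, then

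$$|x_i-x_k|\le(r_i+r_k)/2\le\max\{r_i,r_k\},$$

and this maximum exceeds 1. Fix $i$, and let $Q$ consist of $i$ and all such $k$. If $|Q|>1$, a member $j\in Q$ of largest scale has $r_j>1$ and is therefore retired. All estimates in $Q$ lie within $r_j$ of $x_i$, so $|Q|\le\rho$ by (b). Hence $|\tau_i-\tau'_i|\le|Q|-1<\rho$. $\square$

### Proof of Lemma 5

In the first round, $\Lambda\le K^2\le4r^2$. In a later round, let $x$ be the estimates that define $\pi$, with their scales $r_j$. Put $X_j=x_j-x_i$, $D_j=d_j-d_i$ and $\sigma=r+\sqrt{c_i}$. By (2) and Lemma 4(a), $\rho=O(\sigma)$.

Call $j$ *far* if $\ell_j\ge\rho$. The other options contribute at most $\rho^2=O(\sigma^2)$ to $\Lambda$.

A far option $j$ that is retired has $r_j<|X_j|$. Otherwise the $\ell_j+1>\rho$ options ranked from $i$ to $j$ would contradict Lemma 4(b). Active options, including $i$, have error at most $r/2$. Therefore

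$$|X_j-D_j|\le r+|X_j|/4\qquad\text{for every far }j.\tag{5}$$

Every far option $k$ ranked between $i$ and $j$, or equal to $j$, has $|X_k|\le|X_j|$ and thus $|D_k|\le r+5|X_j|/4$. By (2),

$$\ell_j\le\rho+4r+5|X_j|+2\sqrt{2c_i}=5|X_j|+O(\sigma).\tag{6}$$

Let $Q$ be the set of far upsets ranked below $i$, and let $n=|Q|$. Each $j\in Q$ beats $i$ and has $X_j\le0$, so (5) gives $D_j\le r-3|X_j|/4$. Lemma 1 yields $n=O(\sigma)$ and

$$\frac34\sum_{j\in Q}|X_j|\le c_i+nr-\frac{n^2}2\le c_i+\frac{r^2}2.$$

Summing (6) over $Q$ gives $\sum_{j\in Q}\ell_j=O(\sigma^2)$. The far upsets ranked above $i$ are handled symmetrically. $\square$

### Proof of Lemma 6

There are at most $K^2$ calls. Given any streams, the event $\mathcal S$ that all calls succeed therefore has probability at least $1-4K^3\eta$. By Lemmas 2(a) and 4(c), the error probability is at most $4K^3\eta+K^2\eta\le\delta$.

Now fix streams for which Lemma 2(b) holds, and consider a call for $i$ at scale $r$ that is preceded only by successful calls. Lemma 4(a) gives $h\ge\max\{1,\gamma_i/224\}$, and hence $r\ge h\ge2m_i-1$. Writing $\bar w_i=w_{i,(2m_i-1)}$, we have

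$$h\,w_{i,(h)}\le\sum_j\min\{w_{i,j},w_{i,(h)}\}\le\sum_j\min\{w_{i,j},\bar w_i\}\le2T_i(m_i).\tag{7}$$

Let $N_i$ count the distinct outcomes read in all calls for $i$. On $\mathcal S$, these calls read only the first $O((\kappa+L/m_i)\min\{w_{i,j},\bar w_i\})$ outcomes of the pair $\{i,j\}$, by Lemma 3(b). So (7) gives

$$N_i=O\big((\kappa+L/m_i)\,T_i(m_i)\big),$$

which is the first term of the minimum in (1).

For the second term, we bound each call separately. If $r<\lambda$, a successful call costs $O((\kappa+L/r)T_i(m_i))=O(\kappa L\,T_i(m_i)/r)$. If $r\ge\lambda$, all prices are $O(\kappa w_{i,j})$, and we apply Lemma 3(c), Lemma 5 and (7). In both cases,

$$\mathbb E[Z\,\mathbb I\{\text{success}\}]=O\Big(\kappa L\ln K\Big(\frac{T_i(m_i)}r+\frac{c_i\,w_{i,(m_i)}}{r^2}\Big)\Big).$$

Summing over the powers of two $r\ge m_i$ bounds $\mathbb E[N_i\,\mathbb I\{\mathcal S\}]$ by a constant times the second term.

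Since $A$ is admissible, $\mathbb E[N\,\mathbb I\{\mathcal S\}]\le C_0\Psi$ for an absolute constant $C_0$. We now apply Markov's inequality and remove the conditioning on the streams:

$$\mathbb P(N>20C_0\Psi)\le0.01+4K^3\eta+0.05<0.1.\qquad\square$$

### Proof of Lemma 10

Take any set $S$ of $M$ options with $y_{i,j}<1/2-\epsilon$. Define $\mathbf Y'$ by setting $y'_{i,j}=1-y'_{j,i}=1/2+\min\{\Delta_{i,j},1/4\}$ for $j\in S$. This raises $\underline d_i$ by $M$ and raises no $\overline d_j$ with $j\ne i$.

In every linear extension for $\mathbf Y$, the rank of $i$ is at least one plus the first count in (3). For $\mathbf Y'$, it is at most one plus the second count. Hence no ranking is correct for both instances.

Lemma 1 of Kaufmann, Cappé, and Garivier (2016) applies to any algorithm that stops almost surely. It states that the sum of the expected sample counts under $\mathbf Y$, weighted by the divergences between the two instances, is at least $\mathrm{kl}(\mathbb P_{\mathbf Y}(E),\mathbb P_{\mathbf Y'}(E))$ for every event $E$ determined at stopping. Let $E$ be the event that the output is correct for $\mathbf Y$. Since $\mathrm{kl}(y_{i,j},y'_{i,j})\le22\Delta_{i,j}^2\le22/w_{i,j}$, we obtain

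$$\sum_{j\in S}\frac{22\,\mathbb E[N_{i,j}]}{w_{i,j}}\ge\mathrm{kl}(1-\delta,\delta)\ge\ln\frac1{2.4\delta}.$$

Thus there cannot be $M$ options that violate the claim. $\square$

### Proof of Theorem 11

*Upper bound.* By (2), $\gamma_i\ge\rho/8$ in every admissible tournament. So $m_i>\rho/4000$ and $c_i/m_i^2=O(1)$. Moreover, $m_iw_{i,(m_i)}\le2T_i(\lceil m_i/2\rceil)$. Substituting these bounds into the second term of (1) proves the claim.

*Lower bound.* Let $s_j=\overline d_j-\underline d_j$ be the number of pairs at $j$ for which both orientations are admissible. Start from an admissible tournament and reorient these pairs uniformly at random. Any two of them lie in a common directed triangle with probability $1/4$. Consistency therefore gives $s_j(s_j-1)/8\le\rho^2/32$, so $s_j\le\rho/2+1$.

Fix an admissible tournament, and let $\nu_j\in\{0,\dots,K-1\}$ be the position of $j$ in increasing order of score. The difference $d_j-\nu_j$ is the number of wins against higher positions minus the number of losses against lower positions. By Lemma 1(b) with $R=0$, each of these numbers is at most $\rho/4$. Hence $I_j\subseteq[\nu_j-2\rho,\nu_j+2\rho]$.

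Suppose that at least $M=10\rho$ options $j$ have $y_{i,j}<1/2-\epsilon$. Then $\nu_i\le K-1-9\rho$. The first count in (3) includes all $j$ with $\nu_j>\nu_i+4\rho$, and the second includes only $j$ with $\nu_j\ge\nu_i+6\rho$. So (3) holds. If there are fewer than $M$ such options, the conclusion of Lemma 10 is trivially true. Transposing $\mathbf Y$ and reversing the output gives the same conclusion for the options with $y_{i,j}>1/2+\epsilon$.

Thus $\mathbb E[N_{i,j}]=\Omega(w_{i,j}\ln(1/\delta)/\rho)$ for all but at most $2(10\rho-1)+s_i\le21\rho-1$ options $j$. Summing over $i$ and $j$ counts each comparison at most twice and proves the claim. $\square$

### Proof of Lemma 12

We may condition on the internal randomness of the procedure. Given the history, the bits are independent under both laws. Let $q$ and $q'$ be the posterior means, under $P$ and $P'$, of the bit $e$ that is queried next.

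If $e\notin R$, then $q=q'$. If $e\in R$, their odds differ by the constant factor $\alpha=\frac{p'(1-p)}{p(1-p')}$. Therefore

$$0\le q'-q\le(\alpha-1)q(1-q),\qquad\alpha-1\le2(p'-p)/p.$$

The next answer has mean $f=1/2-\Delta+2\Delta q$ under $P$, and similarly under $P'$. Its conditional divergence is thus at most $\frac{64}3\Delta^2(\alpha-1)^2q^2(1-q)^2$.

Under $P$, the posterior mean of $e$ is a martingale. Its next increment has conditional variance

$$\frac{(2\Delta q(1-q))^2}{f(1-f)}\ge16\Delta^2q^2(1-q)^2.$$

Let $q_e$ denote the final posterior mean. The chain rule and the orthogonality of martingale increments give

$$\mathrm{KL}(P\|P')\le\frac43(\alpha-1)^2\sum_{e\in R}\mathbb E_P(q_e-p)^2.\tag{8}$$

Let $P_0$ and $P_1$ be the laws of the transcript under $P$ given $\beta_e=0$ and $\beta_e=1$. By Bayes' rule, with sums running over transcripts,

$$\mathbb E_P(q_e-p)^2=p^2(1-p)^2\sum\frac{(P_1-P_0)^2}{(1-p)P_0+pP_1}\le2p\sum\big(\sqrt{P_1}-\sqrt{P_0}\big)^2\le2p\,\mathrm{KL}(P_0\|P_1).$$

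Let $N_e$ be the number of queries to $e$. Conditioning on the other bits and using convexity and the chain rule, we get

$$\mathrm{KL}(P_0\|P_1)\le22\Delta^2\,\mathbb E_P[N_e\mid\beta_e=0]\le44\Delta^2\,\mathbb E_P[N_e].$$

Substituting into (8) gives the constant $\frac43\cdot4\cdot88<470$. $\square$

### Proof of Theorem 13

*Upper bound.* On the class, each summand of (1) is at most a constant times

$$\Delta^{-2}\min\big\{\kappa K+LK/m,\ \ \kappa L\ln K\,(K/m+c/m^2)\big\}.$$

Use the first expression if the minimum in $\Phi$ equals $K/\ln K$, and the second otherwise. The claim follows from $L=O(\ln K\ln(1/\delta))$.

*The base tournament.* Let $g$ be the largest odd integer not exceeding $\rho$, and let $s=4m+1$. Then $g\ge8m+1$. A *cluster* consists of four groups $G_0,\dots,G_3$, each a regular tournament on $g$ options. For $a<b$, we orient the pairs between $G_a$ and $G_b$ by a circulant pattern: each member of $G_b$ wins, and each member of $G_a$ loses, exactly $(g+s)/2$ of them. The score of a member of $G_a$ within its cluster is then

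$$(g-1)/2+3(g-s)/2+as.$$

Stack $\lfloor K/(4g)\rfloor$ clusters so that higher clusters beat lower ones. Put the remaining options in a transitive chain at the bottom. Call the resulting scores $d^0_j$.

The score of each group differs by at least $s$ from all scores outside the group. Indeed, consecutive clusters are separated by $4g-3s\ge s$, and the lowest cluster is separated from the chain by at least $(g+1)/2\ge s$. Since $g-1<\rho$ and $2m<\rho$, all margins are at least $m$. Directed triangles lie within clusters, so all $c_j\le8\rho^2$. With gaps $\Delta$, this tournament belongs to the class.

Call $i$ a *probe option* if it lies in the group $G_0$ of one of the lowest $\lfloor K/(8g)\rfloor$ clusters. There are at least $K/16$ probe options, and each loses to at least $K/4$ options.

*The first term.* Let $n$ be the largest expected cost of the given algorithm on the class; we may assume $n<\infty$. Each probe option satisfies (3) with $M=3s+1\le16m\le K/8$, because $3g\ge2\rho-1$. Since $w_{i,j}\ge1/(4\Delta^2)$, Lemma 10 gives

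$$n=\Omega\Big(\frac{K^2}{m\Delta^2}\ln\frac1\delta\Big).\tag{9}$$

*The second term.* Put $v=\min\{c/(10K),\ m^2/(51L)\}$. It suffices to prove

$$n=\Omega\Big(\frac{K^2v}{m^2\Delta^2}\ln\frac1\delta\Big).\tag{10}$$

If $v<200m$, this follows from (9). So assume $v\ge200m$, and set $p=v/K\le1/10$ and $p'=p+100m/K\le3p/2$.

Under $P$, reverse each arc of the base tournament independently with probability $p$, and assign gap $\Delta$ to every pair. The expected scores are $\mu_j=(1-2p)d^0_j+p(K-1)$. For a probe option $i$, define $P'_i$ in the same way, except that the losses of $i$ are reversed with probability $p'$. This raises the expected score of $i$ by at least $25m$ and raises no other expected score.

Call a draw *typical* if every score, and the number of reversed arcs at every option, is within $m/2$ of its mean under the law in question. All variances are at most $2v$. By Bernstein's inequality, a draw is atypical with probability at most $4Ke^{-m^2/(17v)}\le\delta/100$.

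A typical draw from $P$ belongs to the class. To check the margins, note that two options at score distance less than $m$ have base distance less than $5m/2<s$. They therefore lie in the same group or both in the chain, so each option has at most $\max\{g-1,5m\}<\rho$ such rivals. To check the triangles, note that each option meets at most $2v$ reversed arcs and that every new directed triangle contains a reversed arc. Hence $c_j\le8\rho^2+3vK\le c$.

Fix a probe option $i$ and let $a=\#\{j:d_j^0>d_i^0\}$. In a typical draw from $P$, all these options still have higher scores than $i$, so a correct output has $\tau_i\ge a+2-\rho$. In a typical draw from $P'_i$, option $i$ has a higher score than every other option with base score at most $d_i^0+3s$, since $24m>3s$. A correct output then has $\tau_i\le a-3g+\rho<a+2-\rho$.

Truncate the algorithm after $20n$ comparisons. Let $E_i$ be the event that it stops in time with $\tau_i\ge a+2-\rho$. By Markov's inequality and the PAC property,

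$$P(E_i)\ge1-\delta/100-1/20-\delta\ge0.84,\qquad P'_i(E_i)\le1.01\,\delta.$$

Let $N^{(i)}$ count the comparisons involving $i$ in the truncated run. Data processing and Lemma 12 give

$$\frac12\ln\frac1\delta\le0.84\ln\frac1{1.01\,\delta}-\ln2\le\mathrm{KL}(P\|P'_i)=O\Big(\frac{\Delta^2m^2}{Kv}\Big)\,\mathbb E_P[N^{(i)}].$$

Summing over the at least $K/16$ probe options and using $\sum_iN^{(i)}\le40n$ proves (10). $\square$
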